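# Nice guys and imitation: a short proof that doves are favored in interior equilibria of an elimination tournament

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why should refusing to sabotage help a contestant get promoted? Klunover (2020) studies a four-player elimination tournament with a linear cost of productive effort and Tullock or probit matches. Each semifinal pairs a hawk, who may sabotage, with a dove, who does not. The main theorem is that in every interior subgame perfect equilibrium in pure strategies, the winner is more likely to be a dove. I give a short proof based on one deviation: copying the rival's effective effort. It solves for no equilibrium effort and uses no concavity of the contest success function. For Tullock matches with exponent $r\le1$ and a twice continuously differentiable sabotage cost, I also give a short proof of the accompanying existence and uniqueness result for large prizes. That result holds exactly when the marginal cost of sabotage eventually exceeds $1+2/r$.

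## 1. Introduction

An employee who will not undermine her colleagues has one instrument fewer than they do. Can she still be the favorite for promotion? Klunover (2020, Proposition 1) shows that she can. In a two-stage elimination tournament, a dove does as well as a hawk in the final and pays less for it. She therefore has more to gain from reaching the final, and reaches it more often.

The original proof, which is the only one I know of, establishes this by working out the game. It sets up first-order conditions for each of the three kinds of final, derives the efforts in each, tabulates four payoffs and substitutes them into the semifinal problems. It then computes the ratio of the semifinalists' marginal winning probabilities for each contest success function (CSF), and uses the monotonicity of that ratio to rank their efforts.

I keep Klunover's economic explanation and replace these calculations with one inequality, which says that neither player gains by copying the other's effective effort. The inequality serves in both stages. With unequal stakes, it shows that the player with the higher stake is the favorite. With equal stakes, it is an equality, from which it follows that all finalists choose the same effective effort. Apart from symmetry and differentiability, the argument needs one fact about the CSF: the marginal return to a given effort is highest in an even match. In particular, it covers probit technologies with linear pieces, which the original statement allows but which are not reached by an argument based on a strictly decreasing marginal product.

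The treatment of equal stakes adapts known ideas. Contests are strategically zero-sum (see Moulin and Vial, 1978, for the concept, and Hwang and Rey-Bellet, 2020, for contests), so the equilibria of a two-player contest are interchangeable (see Ewerhart, 2017). Equilibrium strategies of symmetric zero-sum games cannot be beaten (see Duersch et al., 2012). Sandomirskiy and Wincelberg (2026) also combine contestants' deviation inequalities to obtain uniqueness. None of these results is invoked, since what is needed is proved below in a few lines.

Section 2 describes the model and Section 3 states the main result. Section 4, on which the main result does not depend, shortens and corrects the existence result. Section 5 contains two examples and Section 6 concludes. The proofs are in the appendix.

## 2. The model

The model is that of Klunover (2020). There are four risk-neutral players, two hawks and two doves. In each of two simultaneous and independent semifinals a hawk meets a dove. The winners play a final for a prize $v>0$, and losers receive nothing.

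In each match, player $i$ chooses productive effort $x_i\ge0$ at cost $x_i$. A hawk also chooses sabotage $s_i\ge0$ at cost $c(s_i)$, where $c(0)=c'(0)=0$ and $c',c''>0$ on $(0,\infty)$. For a dove, $s_i=0$. The *effective effort* of $i$ against $j$ is $\max\{0,x_i-s_j\}$. A player with effective effort $a$ beats a rival with effective effort $b$ with probability $p(a,b)$. Subscripts on $p$ denote partial derivatives. All matches use the same CSF, which takes one of two forms.

a. The Tullock CSF, with $r>0$ and $p(0,0)=1/2$:

$$p(a,b)=\frac{a^r}{a^r+b^r}.\tag{1}$$

b. The probit CSF:

$$p(a,b)=G\big(f(a)-f(b)\big).\tag{2}$$

Here $f$ is increasing and is differentiable on $(0,\infty)$, and $G$ is the distribution function of the difference of two i.i.d. shocks with a square-integrable density $h$.[^1] Klunover also assumes that $r\le1$, that $f$ is concave and that the shocks are symmetric. The main result below needs none of these restrictions.

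Strategies are pure. A Nash equilibrium of a match is *interior* if both effective efforts, and the sabotage of every hawk in the match, are positive. A subgame perfect equilibrium (SPE) is interior if this holds in every match, on or off the equilibrium path.

[^1]: This is no restriction in a smooth model, because such a density exists whenever $G$ is continuously differentiable near zero. Let $\varphi$ be the characteristic function of a shock. The integral of the $N(0,\delta^2)$ density against $dG$ equals $\frac1{2\pi}\int|\varphi(t)|^2e^{-\delta^2t^2/2}dt$, and it tends to $G'(0)$ as $\delta\to0$. Hence $\varphi$ is square-integrable, and Plancherel's theorem gives $h$.

## 3. Main results

Both CSFs satisfy $p(a,b)+p(b,a)=1$ and, for $a,b>0$,

$$p_1(a,b)=p_1(a,a)\ne0\quad\Longrightarrow\quad p(a,b)=\tfrac12.\tag{3}$$

For (1), this holds because $p_1=r\,p(1-p)/a$. For (2), $p_1=f'(a)\,g(f(a)-f(b))$, where $g(d)=\int h(t+d)h(t)\,dt$. Then (3) follows from the standard identity $2[g(0)-g(d)]=\int[h(t+d)-h(t)]^2dt$, whose right side is positive for $d\neq0$ since a density cannot be periodic.

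Say that a match has *stakes* $(V,W)$ if winning is worth the fixed amount $V$ to the first player and $W$ to the second. Let $(a,b)$ be the effective efforts in an interior equilibrium of such a match. Leaving her sabotage unchanged, the first player can obtain any effective effort $y\ge0$ at an additional cost of $y-a$. Therefore, whatever the players' types,

$$a\text{ maximizes }Vp(y,b)-y\text{ over }y\ge0,\qquad\text{and so}\qquad Vp_1(a,b)=1.\tag{4}$$

The same applies to her rival. In particular, either player could copy the other and win with probability one half. Since neither gains by doing so,

$$V\left[p(a,b)-\tfrac12\right]\ \ge\ a-b\ \ge\ W\left[p(a,b)-\tfrac12\right].\tag{5}$$

**Lemma 1** *Let the CSF be (1) or (2), and consider interior equilibria of matches between players of any types.*

*(i) A player whose stake exceeds her rival's wins with probability greater than one half.*

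*(ii) For a given $V$, all players in all such equilibria with stakes $(V,V)$ have the same effective effort.*

Applying (ii) to the finals and (i) to the semifinals gives Klunover's theorem.

**Proposition 1** *Let the CSF be (1) or (2). In every interior SPE in pure strategies, the tournament is won by a dove with probability greater than one half.*

The proof also gives the extension noted by Klunover: with three players of one type and one of the other, in every interior SPE each dove is more likely to win the tournament than each hawk.

## 4. Existence

Klunover (2020, Proposition 2) states that under (1) with $r\le1$, a unique interior SPE exists for all large $v$. That statement needs an additional condition. If the marginal cost of sabotage stays low, a hawk prefers to wipe out her rival's effort, however large the prize. The next result gives the exact condition when $c''$ is continuous, which I assume in this section. Let $L=\lim_{s\to\infty}c'(s)\in(0,\infty]$.

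**Proposition 2** *Let the CSF be (1) with $0<r\le1$, and let $c''$ be continuous on $(0,\infty)$. If $L>1+2/r$, then for all sufficiently large $v$ there is exactly one interior SPE in pure strategies. If $L\le1+2/r$, there is none for any $v$.*

The condition holds whenever marginal cost is unbounded, as it is for power costs. The original argument examines the boundary of a hawk's choice set and classifies her stationary points, separately for each kind of match. The proof here uses a single upper bound on the CSF, inequality (7), for both types and both stages. It also shows that the two semifinals, whose stakes depend on each other's winning probabilities, have exactly one joint solution.

## 5. Examples

Both examples use (1) with $r=1$. The first refers to the proof of Proposition 2.

**Example 1** Let $c(s)=s^2/2$ and $v=80$. In every final, effective efforts are $20$ and a hawk's sabotage is $1$. If the hawk wins the other semifinal with probability $q$, the semifinal stakes are $19.5-q$ for the hawk and $20-q$ for the dove. In the unique candidate for an interior SPE, each hawk advances with probability $q=(19.5-q)/(39.5-2q)$, so $q\approx0.494$.

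In (8), $R_s(u)=u^2/2$, while $V(1-\pi)/b^2$ is $0.1$ in a final and about $0.405$ in a semifinal. All payoffs are positive, and every stake exceeds twice the sabotage suffered. The candidate is therefore an SPE, and a dove wins the tournament with probability about $0.506$.

**Example 2** Let $c(s)=2[s-\ln(1+s)]$. This cost satisfies all the assumptions of Section 2, with $c'(1)=1$ and $L=2$. In an interior equilibrium of a final against a dove, a hawk would earn $v/4-c(1)$. With sabotage $1+v/4$ and a small productive effort $\varepsilon$, she wins for sure and earns more than $v/2-c(1)-\varepsilon$. Hence no interior SPE exists for any prize.

## 6. Conclusion

The doves' advantage in an interior equilibrium can be established without finding the equilibrium. Because the cost of productive effort is linear, the extra cost of matching a rival's effective effort does not depend on who sabotages whom. The option to do so makes every final even and makes the semifinalist with more at stake the favorite. That semifinalist is the dove, who will not be paying for sabotage in the final.

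## Appendix

**Proof of Lemma 1.** (i) If $V>W$, then (5) gives $p(a,b)\ge1/2$. If $p(a,b)=1/2$, then (5) gives $a=b$, and (4) for the two players gives $Vp_1(a,a)=1=Wp_1(a,a)$, a contradiction.

(ii) Let $Z(y,z)=V[p(y,z)-\frac12]-(y-z)$, so that $Z(y,z)=-Z(z,y)$. In an equilibrium with effective efforts $(a,b)$, $a$ maximizes $Z(\cdot,b)$ by (4), and $Z(a,b)=0$ by (5). Thus every equilibrium effective effort $b$ satisfies $Z(\cdot,b)\le0$.

Now let $y$ and $z$ be any two equilibrium effective efforts, from the same match or from different ones. Both $Z(y,z)$ and $Z(z,y)$ are nonpositive, so $Z(y,z)=0=Z(y,y)$. Hence $y$ maximizes both $Z(\cdot,z)$ and $Z(\cdot,y)$, and $Vp_1(y,z)=1=Vp_1(y,y)$. By (3), $p(y,z)=1/2$, and then $Z(y,z)=0$ says that $y=z$. QED

**Proof of Proposition 1.** Every final has stakes $(v,v)$. By Lemma 1(ii), all finalists, after any history, have the same effective effort $b^*$, so each wins with probability $1/2$. A hawk's sabotage in a final solves $c'(s)=-vp_2(b^*,b^*)$, so it is always the same number $\sigma>0$.

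Against a given opponent in the final, a dove and a hawk therefore win equally often and exert the same productive effort, but the hawk also pays $c(\sigma)$. The two players in a semifinal face the same lottery over final opponents, which they cannot influence. Their match thus has fixed stakes, and the dove's is higher by $c(\sigma)>0$. By Lemma 1(i), each dove reaches the final with probability greater than $1/2$, and so wins the tournament with probability greater than $1/4$. Summing over the two doves gives the result. QED

With three players of one type, the same argument gives the dove in the mixed semifinal more than $1/4$ and her rival less. The other two players have equal stakes, so by Lemma 1(ii) each wins the tournament with probability exactly $1/4$. This is the extension stated in Section 3.

**Proof of Proposition 2.** Consider an interior equilibrium of a match with stakes $(V,W)$, and write $\pi=p(a,b)$. By (4), $a=rV\pi(1-\pi)$ and $b=rW\pi(1-\pi)$, as in Nti (1999). If the first player is a hawk, her sabotage satisfies $c'(s)=-Vp_2(a,b)=a/b$. Thus the stakes determine all actions:

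$$\pi=p(V,W),\qquad \frac aV=\frac bW=r\pi(1-\pi),\qquad c'(s)=\frac ab=\frac VW.\tag{6}$$

In a final, $a=b=rv/4$, and sabotage is the solution $\sigma$ of $c'(\sigma)=1$.

*Nonexistence.* Suppose that $L\le1+2/r$ and that an interior SPE exists. In a final, a hawk can win for sure by raising her sabotage by $b$ and cutting her effective effort to $\varepsilon$. This brings her $v/2+b-\varepsilon=(1+2/r)b-\varepsilon$ and costs her $c(\sigma+b)-c(\sigma)<Lb$. It is profitable for small $\varepsilon$, a contradiction. From now on let $L>1+2/r$.

*There is one candidate.* If the hawk wins the other semifinal with probability $q$, a dove's semifinal stake is $W(q)=(2-r)v/4-\sigma q$ and a hawk's is $W(q)-c(\sigma)$. Both are positive for large $v$. By (6), the hawk wins with probability

$$\Phi(q)=p\big(1-c(\sigma)/W(q),\,1\big).$$

As $v\to\infty$, $\Phi'\to0$ uniformly on $[0,1]$. For large $v$, the map $(q_1,q_2)\mapsto(\Phi(q_2),\Phi(q_1))$ is therefore a contraction of $[0,1]^2$. Its unique fixed point, together with (6), defines the only candidate for an interior SPE.

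It remains to exclude profitable deviations within a single match. Fix a player in any match of the candidate and regard her as the first player. Let $s$ be her sabotage and $t$ her rival's, both at most $\sigma$. As $v\to\infty$, we have $V,b\to\infty$, $V/W\to1$, $\pi\to1/2$ and $V(1-\pi)/b\to2/r$. If she is a hawk, $s\to\sigma$.

*A bound on the CSF.* For all $X,Y\ge0$,

$$p(aX,bY)\le\pi+r\pi(1-\pi)(X-Y)+(1-\pi)(1-Y)^2.\tag{7}$$

If $Y=0$, the right side is at least $1$. Otherwise let $S=Y+r\pi(X-Y)>0$. Bernoulli's inequality $(X/Y)^r\le1+r(X/Y-1)$ and the inequality $Y/S+S\ge2\sqrt Y$ give

$$\frac{1-p(aX,bY)}{1-\pi}=\frac1{1-\pi+\pi(X/Y)^r}\ge\frac YS\ge2\sqrt Y-S=1-r\pi(X-Y)-(1-\sqrt Y)^2.$$

Since $|1-\sqrt Y|\le|1-Y|$, (7) follows.

*Deviations with productive effort at least $t$.* Let the player choose productive effort $t+aX$ and sabotage $s+u$. We may take $-s\le u\le b$, since further sabotage has no effect. Apply (7) with $Y=1-u/b$, and use $rV\pi(1-\pi)=a$. The terms in $X$ cancel against the change $a(X-1)$ in her effort cost, so her gain is at most

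$$\frac{V(1-\pi)}{b^2}u^2+\frac abu-[c(s+u)-c(s)].$$

For a dove, $u=0$ and this bound is zero. For a hawk, $a/b=c'(s)$ and the bound is

$$\frac{V(1-\pi)}{b^2}u^2-R_s(u),\qquad\text{where }R_s(u)=c(s+u)-c(s)-c'(s)u.\tag{8}$$

The function $R_s$ is convex and nonnegative, with $R_s(0)=0$. Fix $K$ with $2/r<K<L-1$. Since $R_\sigma(u)/u\to L-1$ as $u\to\infty$, we can fix $M>0$ with $R_\sigma(M)>KM$. Let $\kappa>0$ be the minimum of $c''$ on $[\sigma/4,\sigma+M]$. For large $v$,

$$V(1-\pi)/b<K,\qquad R_s(M)>KM,\qquad s\ge\sigma/2,\qquad b\ge8K/\kappa.$$

If $M\le u\le b$, convexity gives $R_s(u)\ge Ku\ge Ku^2/b$. If $-s\le u\le M$, convexity and Taylor's theorem give $R_s(u)\ge R_s(u/2)\ge\kappa u^2/8\ge Ku^2/b$. In both cases (8) is nonpositive.

*Deviations with productive effort below $t$.* The player's effective effort is now zero. If her rival's is positive, she earns at most zero, whereas the candidate gives her $V\pi[1-r(1-\pi)]-t-c(s)$, which is positive for large $v$. If her rival's is also zero, she wins with probability $1/2$. When $V>2t$, she then does better by raising her productive effort to just above $t$ and winning for sure, and that deviation was shown above to be unprofitable. QED
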